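# Existence of the Two HKM Directions near the Central Surface Implies Polynomial Convergence for Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite linear complementarity problem over a single cone of $n\times n$ matrices, $n\ge2$, without assuming monotonicity. Suppose that the HKM search direction and its dual exist at every point, feasible or not, of a neighborhood of radius $\eta$ of the central surface. We show that a long-step predictor-corrector algorithm using the Nesterov-Todd direction, started at a feasible point of a fixed wide neighborhood, then reduces the complementarity gap by the factor $\epsilon$ in $O(\eta^{-4}n^2\log(1/\epsilon))$ iterations. The bound contains no other parameter of the problem. A polynomial bound also holds from an infeasible point of the wide neighborhood which dominates a solution. Finally, the two directions exist at all pairs of positive definite matrices if and only if the problem is monotone.

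## 1 Introduction

Interior-point algorithms for semidefinite linear complementarity problems (SDLCPs) use monotonicity twice. It guarantees that the search directions exist, and it bounds their size. We show that the first of these properties implies the second.

Let $n\ge 2$. Let $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ be the sets of real symmetric, positive semidefinite and positive definite $n\times n$ matrices, and write $U\bullet V=\mathrm{Tr}\,UV$. Let $\mathcal F$ be an affine subspace of $\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$, with linearity space $\mathcal F_0$. The SDLCP of Kojima, Shindoh and Hara [10] is:

$$\text{find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\ \text{ with }X\bullet Y=0. \tag{1}$$

It is *monotone* if $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$.

For a nonsingular matrix $P$, let $H_P(M)=\frac12[PMP^{-1}+(PMP^{-1})^{\rm T}]$, as in Zhang [19]. A search direction at $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ with target $\sigma\ge0$ solves

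$$(X+dX,\,Y+dY)\in\mathcal F,\qquad H_P(dX\,Y+X\,dY)=\sigma I-H_P(XY). \tag{2}$$

We say that the direction *exists* if (2) has a unique solution. The Monteiro-Zhang unified directions [14] are those for which $P$ lies in
$$\mathcal P(X,Y)=\{P: PXYP^{-1}\in\mathcal S\}.$$
The choices $P=Y^{1/2}$ and $P=X^{-1/2}$ give the *two HKM directions* [5, 10, 13]. Any $P$ with $PXP^{\rm T}=P^{-\rm T}YP^{-1}$ gives the Nesterov-Todd (NT) direction [15].

For monotone problems all these directions exist [10, 16, 17]. Shida [16] adapted the predictor-corrector algorithm of Kojima, Shida and Shindoh [9] to them. For the NT direction and a feasible initial point, the bound obtained there is $O(n\log(1/\epsilon))$.

For the linear complementarity problem (LCP), existence of the directions is a much weaker property than monotonicity. Kojima, Megiddo, Noma and Yoshise [8] showed that the Newton direction always exists exactly when the matrix is a $P_0$-matrix, and that the LCP is NP-complete for this class. Their iteration bounds require a $P_*(\kappa)$-matrix and depend on the handicap $\kappa$. The handicap is finite exactly for sufficient matrices [18], but it can be exponential in the size of the data [2]. See also [6, 12].

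Nonmonotone SDLCPs were studied in [1, 3, 4]. Polynomial bounds were obtained in [11] under a Cartesian $P_*(\kappa)$ condition, which reduces to monotonicity for a single cone. We know of no earlier iteration bound derived from the existence of the directions alone.

We prove three results for the single cone $\mathcal S_+$.

* If the two HKM directions exist in a neighborhood of radius $\eta$ of the central surface $\{(X,Y):XY=\tau I\text{ for some }\tau>0\}$, then all scaled NT systems have inverses of size $O(\eta^{-2})$, measured from the trace norm to the spectral norm. The converse holds up to an absolute constant (Theorem 2.4).
* Under the same hypothesis, the long-step algorithm with the NT direction needs $O(\eta^{-4}n^2\log(1/\epsilon))$ iterations from a feasible point of a fixed wide neighborhood. From an infeasible point of that neighborhood which dominates a solution, it needs $O(\eta^{-12}n^6\log(1/\epsilon))$ iterations (Theorem 3.5).
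* The two HKM directions exist on all of $\mathcal S_{++}\times\mathcal S_{++}$ if and only if the problem is monotone (Theorem 4.1). This is the converse of the existence theorems of [10] and [16, Lemma 2.1].

Sections 2, 3 and 4 treat these results in turn. Section 2 also contains nonmonotone examples.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. A nonsingular matrix $G$ acts on pairs by the *congruence*
$$G(U,V)=(\hat U,\hat V)=(GUG^{\rm T},\,G^{-\rm T}VG^{-1}),$$
which preserves $U\bullet V$ and the eigenvalues of $UV$.

## 2 Existence of Search Directions near the Central Surface

The system (2) is square. Hence the direction exists if and only if no nonzero $(U,V)\in\mathcal F_0$ satisfies

$$H_P(UY+XV)=O. \tag{3}$$

With $T=P^{\rm T}P$, this equation reads $T(UY+XV)+(YU+VX)T=O$. For the two HKM directions it becomes

$$2U+XVY^{-1}+Y^{-1}VX=O\qquad\text{and}\qquad 2V+X^{-1}UY+YUX^{-1}=O, \tag{4}$$

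respectively. Each equation in (4) is preserved when the same congruence is applied to $(X,Y)$ and $(U,V)$.

**Lemma 2.1.** *Let $P\in\mathcal P(X,Y)$, and let $(U,V)$ satisfy (3). After a suitable congruence,*
$$|\hat U_{ij}+\hat V_{ij}|\le\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}\,|\hat U_{ij}-\hat V_{ij}|\qquad\text{for all }i,j,$$
*where the $\lambda_i$ are the eigenvalues of $XY$. In particular, $U\bullet V<0$ unless $U=V=O$.*

*Proof:* By a congruence we may assume $X=Y$. Then $T$ commutes with $X$, so we may also assume $X=\mathrm{diag}(s_i)$ and $T=\mathrm{diag}(t_i)$, with $s_i^2=\lambda_i$. Equation (3) becomes
$$(t_i+t_j)(s_i+s_j)(U+V)_{ij}=(t_i-t_j)(s_i-s_j)(U-V)_{ij}.$$
The inequality follows because $|s_i-s_j|/(s_i+s_j)\le|\lambda_i-\lambda_j|/(\lambda_i+\lambda_j)$. For the last assertion, use $4U\bullet V=\|U+V\|_F^2-\|U-V\|_F^2$. ∎

For $0<\eta<1$ and $\tau>0$, define the narrow neighborhood
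$$\mathcal N_N(\eta,\tau)=\{(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}:\ \|X^{1/2}YX^{1/2}-\tau I\|_F\le\eta\tau\}.$$
Its points need not lie in $\mathcal F$.

**Hypothesis 2.2.** *The two HKM directions exist at every point of $\mathcal N_N(\eta,\tau)$, for every $\tau>0$.*

We shall reduce this hypothesis to a statement about the three-dimensional space $\mathcal S^2$ of symmetric $2\times2$ matrices. Let $E\otimes E$ denote the operator $B\mapsto EBE$, and let $\mathcal I$ be the identity operator. Operator norms on $\mathcal S^2$ are induced by the Frobenius norm.

**Lemma 2.3.** *There is an absolute constant $c$ with the following property. Let $0<\rho\le1$, and let $\mathcal V$ be a linear operator on $\mathcal S^2$ such that*
$$\det[\mathcal I-(E\otimes E)\mathcal V]>0\quad\text{and}\quad\det[\mathcal I-(E\otimes E)(\mathcal I-\mathcal V)]>0$$
*for all $E\in\mathcal S^2$ with $\|E\|\le\rho$. Then $\|\mathcal V\|\le c/\rho^2$.*

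*Proof:* Otherwise there are $\rho_k$ and $\mathcal V_k$ satisfying the assumption with $\rho_k^2\|\mathcal V_k\|\to\infty$. We may assume that $\mathcal V_k/\|\mathcal V_k\|\to\mathcal K\ne0$.

Fix $E\in\mathcal S^2$ and $t\ge0$. For large $k$, the matrix $\sqrt{t/\|\mathcal V_k\|}\,E$ has norm at most $\rho_k$. Substitute it in the two determinants and let $k\to\infty$. The two limits correspond to the two signs of $t$, and we obtain
$$\det[\mathcal I+t(E\otimes E)\mathcal K]=1+a_1(E)t+a_2(E)t^2+a_3(E)t^3\ge0\qquad\text{for all }t\in\mathbb R.$$
Hence $a_3(E)=0$ and $4a_2(E)\ge a_1(E)^2$ for every $E$.

Taking $E=I$ gives $\det\mathcal K=0$. The adjugate of $\mathcal K$ therefore has rank at most one, say $(\mathrm{adj}\,\mathcal K)B=(C_2\bullet B)C_1$.

Let $u,v$ be any orthonormal basis of $\mathbb R^2$, and take $E=uu^{\rm T}+h\,vv^{\rm T}$. In the orthonormal basis $uu^{\rm T}$, $vv^{\rm T}$, $(uv^{\rm T}+vu^{\rm T})/\sqrt2$ of $\mathcal S^2$, we have $E\otimes E=\mathrm{diag}(1,h^2,h)$. Summing the principal minors of order two gives
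$$a_2(E)=h\,m_2+h^2m_3+h^3m_1,$$
where the $m_i$ are the diagonal entries of $\mathrm{adj}\,\mathcal K$ in this basis. Since $a_2(E)\ge0$ for small $h$ of both signs,
$$m_2=(v^{\rm T}C_1v)(v^{\rm T}C_2v)=0.$$
This holds for every unit vector $v$. A product of two nonzero polynomials is nonzero, so $C_1=O$ or $C_2=O$.

Thus $\mathrm{adj}\,\mathcal K=0$, and $\mathcal K$ itself has the form $\mathcal KB=(C_4\bullet B)C_3$. Now $a_2$ vanishes identically, and hence so does $a_1$. But
$$a_1(uu^{\rm T})=(u^{\rm T}C_3u)(u^{\rm T}C_4u).$$
The same argument gives $\mathcal K=0$, a contradiction. ∎

The next theorem is our main estimate. Put $c_0=16c+1$.

**Theorem 2.4.**

*(i) Under Hypothesis 2.2, the number $\beta=c_0/\eta^2$ satisfies*
$$\max\{\|U\|,\|V\|\}\le\beta\,\|U+V\|_*\quad\text{for every nonsingular }G\text{ and every }(U,V)\in G\mathcal F_0. \tag{5}$$

*(ii) Conversely, suppose that (5) holds with some $\beta\ge1$. Then Hypothesis 2.2 holds for every $\eta<\beta^{-1/2}$. Moreover, every Monteiro-Zhang unified direction exists on $\mathcal N_N(\eta,\tau)$ for $\eta<1/(2\beta n)$.*

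*Proof:* (i) The hypothesis is invariant under congruences, so we may take $G=I$. Let $\rho=\eta/4$, and let $E\in\mathcal S$ have rank at most two and norm at most $\rho$. Since $2\sqrt2\rho/(1-\rho)\le\eta$, the points
$$(I+E,\,(I-E)^{-1})\qquad\text{and}\qquad((I-E)^{-1},\,I+E) \tag{6}$$
lie in $\mathcal N_N(\eta,1)$. The first equation of (4) at the first point, and the second equation at the second point, are
$$U+V=EVE\qquad\text{and}\qquad U+V=EUE. \tag{7}$$
So neither equation has a nonzero solution in $\mathcal F_0$.

The case $E=O$ shows that $(U,V)\mapsto B=U+V$ is a bijection from $\mathcal F_0$ onto $\mathcal S$. Write $V=\mathcal VB$ and $U=(\mathcal I-\mathcal V)B$.

Fix a plane $\Pi\subset\mathbb R^n$. Identify $\mathcal S^2$ with the matrices in $\mathcal S$ whose range lies in $\Pi$, and let $\mathcal V_\Pi$ be the orthogonal compression of $\mathcal V$ to this subspace. For $E\in\mathcal S^2$, both equations in (7) force $B\in\mathcal S^2$, and they read
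$$B=(E\otimes E)\mathcal V_\Pi B\qquad\text{and}\qquad B=(E\otimes E)(\mathcal I-\mathcal V_\Pi)B.$$
Thus the two determinants of Lemma 2.3 do not vanish on the connected set $\|E\|\le\rho$. They equal $1$ at $E=O$, so they are positive. Therefore $\|\mathcal V_\Pi\|\le16c/\eta^2$.

Any two unit vectors $u,w$ lie in a plane, so
$$|u^{\rm T}\mathcal V(ww^{\rm T})\,u|\le16c/\eta^2.$$
The spectral decomposition of $B$ now gives $\|V\|\le(16c/\eta^2)\|B\|_*$. Finally, $\|U\|\le\|V\|+\|B\|_*$.

(ii) Let $(X,Y)\in\mathcal N_N(\eta,\tau)$. We may assume $\tau=1$. Then $(X,Y)$ is congruent to each of the points (6), with
$$E=\mathrm{diag}\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big),\qquad\|E\|_F\le\eta.$$
By (5), a solution of either equation in (7), taken in the corresponding subspace $G\mathcal F_0$, satisfies
$$\|U+V\|_*\le\|E\|_F^2\max\{\|U\|,\|V\|\}\le\eta^2\beta\|U+V\|_*.$$
If $\eta^2\beta<1$, then $U+V=O$, and (5) gives $U=V=O$.

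For an arbitrary $P\in\mathcal P(X,Y)$, Lemma 2.1 and (5) give
$$\|\hat U+\hat V\|_F\le\eta\|\hat U-\hat V\|_F\le2\eta\beta n\|\hat U+\hat V\|_F,$$
and we conclude in the same way. ∎

The estimate (5) also supplies a substitute for the monotonicity inequality.

**Lemma 2.5.** *Suppose that (5) holds with $\beta\ge1$. Let $(X,Y)$ and $(X',Y')$ lie in $\mathcal S_+\times\mathcal S_+$, with difference in $\mathcal F_0$. Then*
$$X\bullet Y'+X'\bullet Y\le5\beta^2n^2\,(X\bullet Y+X'\bullet Y').$$

*Proof:* By adding a small multiple of $I$ to all four matrices and passing to the limit, we may assume that they are positive definite. Apply a congruence after which $X+X'=Y+Y'$. Put $U=X-X'$, $V=Y-Y'$ and $g=X\bullet Y+X'\bullet Y'$.

We have $U+V=2(X-Y')=2(Y-X')$, and hence
$$\|U+V\|_F^2=4(X-Y')\bullet(Y-X')=4(g-X\bullet X'-Y\bullet Y')\le4g.$$
By (5),
$$X\bullet Y'+X'\bullet Y-g=-U\bullet V\le n\|U\|\|V\|\le n\beta^2\|U+V\|_*^2\le4\beta^2n^2g.\qquad∎$$

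**Remark 2.6.** Hypothesis 2.2 can hold for nonmonotone problems with a radius independent of $n$. Let $\mathcal F_0$ be the graph of
$$V=U+(\mathrm{Tr}\,U)\,e_1e_1^{\rm T}.$$
For $U=\mathrm{diag}(2,-1,\dots,-1)$ we have $U\bullet V=9-n$, so $\mathcal F_0$ is not monotone when $n\ge10$.

To check (5), take a singular value decomposition $G=Q_1\,\mathrm{diag}(w_i)^{-1/2}Q_2$. The factor $Q_1$ changes no norm and may be dropped. Put $q=Q_2e_1$, $B=\hat U+\hat V$ and $s=\sum_i w_i\hat U_{ii}$. Then
$$\hat U_{ij}=\frac{B_{ij}-s\sqrt{w_iw_j}\,q_iq_j}{1+w_iw_j},\qquad s\Big(1+\sum_i\frac{w_i^2q_i^2}{1+w_i^2}\Big)=\sum_i\frac{w_iB_{ii}}{1+w_i^2}.$$
Thus $|s|\le\|B\|_*/2$. Both $\hat U$ and $\hat V=B-\hat U$ have Frobenius norm at most $\|B\|_F+|s|/2$. So (5) holds with $\beta=5/4$, and Hypothesis 2.2 holds for all $\eta<2/\sqrt5$.

This subspace contains the pair
$$U=-\tfrac12I+\tfrac n6e_1e_1^{\rm T},\qquad V=-\tfrac12I-\tfrac n6e_1e_1^{\rm T}, \tag{8}$$
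whose sum is $-I$. Hence the trace norm in Theorem 2.4 (i) cannot be replaced by the Frobenius norm.

**Remark 2.7.** Suppose that $UV$ has an eigenvalue outside $(-\infty,0]$ for every nonzero $(U,V)\in\mathcal F_0$. Then Hypothesis 2.2 holds for some $\eta>0$ depending on $\mathcal F_0$.

If it did not, Lemma 2.1 would give unit vectors $(U_k,V_k)\in\mathcal F_0$ for which $4U_kV_k$ is similar to $(B_k+A_k)(B_k-A_k)$, where $A_k,B_k\in\mathcal S$ and $\|B_k\|/\|A_k\|\to0$. The eigenvalues of this product are within $o(\|A_k\|^2)$ of those of $-A_k^2$. They are bounded, so $\|A_k\|$ is bounded. At a limit point $(U,V)$, all eigenvalues of $UV$ would then lie in $(-\infty,0]$.

An example is the map $V=CUC^{\rm T}$ with $C+C^{\rm T}\succ O$, which belongs to the class of multiplicative maps studied in [4]. Write $U=Z\Lambda Z^{\rm T}$, with $\Lambda$ nonsingular and $Z^{\rm T}Z=I$, and put $C'=Z^{\rm T}CZ$. The nonzero eigenvalues of $UV$ are those of $(\Lambda C'\Lambda)C'^{\rm T}$. Both factors have positive definite symmetric part, so their product has no eigenvalue in $(-\infty,0]$. The map is not monotone if, for instance, $C$ rotates a plane by an angle in $(\pi/4,\pi/2)$.

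**Remark 2.8.** Both HKM directions are needed in Theorem 2.4. Let $\mathcal F_0$ be the graph of $V=U_{11}I$. If $U_{11}>0$, the second equation of (4) is congruent to a Lyapunov equation which forces $U\prec O$. The NT equation, which has the form $U=-WVW$ with $W\succ O$, does the same. So these two directions exist everywhere.

However, for $0<t<1$, the subspace $\mathcal F_0$ contains a pair congruent to
$$\big(\mathrm{diag}(t^2,-t,\dots,-t),\ \mathrm{diag}(t^2,t,\dots,t)\big).$$
Letting $t\to0$ shows that (5) fails for every $\beta$.

## 3 Predictor-Corrector Interior-Point Algorithm

In this section we assume Hypothesis 2.2, except in Remark 3.7, and put $\beta=c_0/\eta^2$. The iterates lie in the wide neighborhood
$$\mathcal N_W(\gamma,\tau)=\{(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}:\ \lambda_{\min}(XY)\ge(1-\gamma)\tau,\ \ X\bullet Y/n\le(1+\gamma)\tau\}.$$
The parameter $\gamma$ is unrelated to $\eta$. Every pair of positive definite matrices lies in such a neighborhood for some $\gamma<1$.

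When the initial point $(X^0,Y^0)$ is infeasible, we also use the following hypothesis from [9, 16].

**Hypothesis 3.1.** *For some $\omega\ge1$, the SDLCP (1) has a solution with $X^*\preceq\omega X^0$ and $Y^*\preceq\omega Y^0$.*

The algorithm below is that of [9, 16] with the NT direction. We measure directions in the spectral norm, and we omit the tests for failure of Hypothesis 3.1. Hats refer to the congruence by the current NT matrix $P$, so that $\hat X=\hat Y$.

**Algorithm 3.2.** [Long-Step Predictor-Corrector Algorithm]

**Step 0:** Choose $\epsilon\in(0,1)$, $0\le\gamma^0<\gamma<1$, $\mu^0>0$ and $(X^0,Y^0)\in\mathcal N_W(\gamma^0,\mu^0)$. Put $\theta^0=1$ and $k=0$. Write $\tau^k=\theta^k\mu^0$.

**Step 1 (Predictor):** Solve (2) at $(X^k,Y^k)$ with the NT matrix and $\sigma=0$. Put $\delta_p^k=\|\widehat{dX}\|\,\|\widehat{dY}\|/\tau^k$. Let $\hat\alpha_p^k$ be the largest $\alpha\in[0,1]$ with
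$$\alpha^2\delta_p^k\le(1-\alpha)(\gamma-\gamma^k).$$
Choose $\alpha_p^k\in[\hat\alpha_p^k,1]$ such that
$$(X^k,Y^k)+\alpha(dX,dY)\in\mathcal N_W(\gamma,(1-\alpha)\tau^k)\qquad\text{for }0\le\alpha<\alpha_p^k.$$
Put $(X_c^k,Y_c^k)=(X^k,Y^k)+\alpha_p^k(dX,dY)$ and $\theta^{k+1}=(1-\alpha_p^k)\theta^k$.

**Step 2:** If $\theta^{k+1}\le\epsilon$, stop.

**Step 3 (Corrector):** Solve (2) at $(X_c^k,Y_c^k)$ with the NT matrix and $\sigma=\tau^{k+1}$, replacing its first condition by $(dX,dY)\in\mathcal F_0$. Put $\delta_c^k=\|\widehat{dX}\|\,\|\widehat{dY}\|/\tau^{k+1}$ and
$$\check\gamma^{k+1}=\min_{0\le\alpha\le1}\{(1-\alpha)\gamma+\alpha^2\delta_c^k\}.$$
Choose $\alpha_c^k\in[0,1]$ and $\gamma^{k+1}\in[0,\check\gamma^{k+1}]$ such that
$$(X^{k+1},Y^{k+1})=(X_c^k,Y_c^k)+\alpha_c^k(dX,dY)\in\mathcal N_W(\gamma^{k+1},\tau^{k+1}).$$

**Step 4:** Increase $k$ by one and return to Step 1.

Fix any $(\bar X,\bar Y)\in\mathcal F$, and put
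$$\mathcal F(\theta)=\mathcal F+\theta\big((X^0,Y^0)-(\bar X,\bar Y)\big).$$
This set does not depend on the choice of $(\bar X,\bar Y)$. The proof of the next lemma follows [9, 16].

**Lemma 3.3.** *All steps of Algorithm 3.2 can be carried out. Moreover, $(X^k,Y^k)\in\mathcal F(\theta^k)$, and*
$$(X_c^k,Y_c^k)\in\mathcal F(\theta^{k+1})\cap(\mathcal S_+\times\mathcal S_+),\qquad X_c^k\bullet Y_c^k/n\le(1+\gamma)\theta^{k+1}\mu^0. \tag{9}$$

*Proof:* Write $\Sigma=\hat X=\hat Y$. The second equation of (2) is equivalent to
$$\widehat{dX}+\widehat{dY}=\sigma\Sigma^{-1}-\Sigma. \tag{10}$$
By (5), both linear systems in the algorithm are nonsingular.

The symmetric part of $(\Sigma+\alpha\widehat{dX})(\Sigma+\alpha\widehat{dY})$ is
$$(1-\alpha)\Sigma^2+\alpha\sigma I+\alpha^2H_I(\widehat{dX}\,\widehat{dY}).$$
As long as this matrix stays positive definite, both factors stay nonsingular, and hence positive definite. Its smallest eigenvalue is a lower bound for the eigenvalues of the product, and its trace is the trace of the product. Its last term has norm at most $\alpha^2\|\widehat{dX}\|\|\widehat{dY}\|$.

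It follows that $\alpha_p^k=\hat\alpha_p^k$ is admissible in Step 1. In Step 3, the function being minimized is convex and takes the value $\gamma<1$ at zero. So its minimizer is admissible, with $\gamma^{k+1}=\check\gamma^{k+1}<\gamma$. The remaining assertions follow by induction and continuity. ∎

Next we bound $\delta_p^k$ and $\delta_c^k$.

**Lemma 3.4.** *We have $\delta_p^k\le\bar\delta$ and $\delta_c^k\le\bar\delta$ for all $k$, where*

*(i) $\bar\delta=4\beta^2n^2/(1-\gamma)$ if $(X^0,Y^0)\in\mathcal F$;*

*(ii) $\bar\delta=61^2\omega^4\beta^6n^6/(1-\gamma)$ under Hypothesis 3.1.*

*Proof:* Put $\nu=(1-\gamma)^{-1/2}$. At a point of $\mathcal N_W(\gamma,\tau)$,
$$\Sigma\succeq(\sqrt\tau/\nu)I,\qquad\mathrm{Tr}\,\Sigma\le\nu n\sqrt\tau,\qquad\tau\,\mathrm{Tr}\,\Sigma^{-1}\le\nu n\sqrt\tau.$$
Thus the right-hand side of (10) has trace norm at most $2\nu n\sqrt\tau$. If $(dX,dY)\in\mathcal F_0$, then (5) gives the bound in (i). This covers all corrector steps, and all predictor steps in case (i).

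For a predictor step in case (ii), drop the index $k$ and put
$$(X',Y')=\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*).$$
Then $(X,Y)-(X',Y')\in\mathcal F_0$. Also $X\bullet Y\le2n\tau$ and $X'\bullet Y'\le2\omega\theta\,X^0\bullet Y^0\le4\omega n\tau$. Lemma 2.5 gives
$$\theta\,\Sigma\bullet(\hat X^0+\hat Y^0)\le X\bullet Y'+X'\bullet Y\le30\,\omega\beta^2n^3\tau.$$

Let $(R_X,R_Y)=\theta(X^0-X^*,Y^0-Y^*)$. We have $-\omega\theta X^0\preceq R_X\preceq\omega\theta X^0$, and similarly for $R_Y$. Hence
$$r:=\|\hat R_X\|_*+\|\hat R_Y\|_*\le\omega\theta\,\mathrm{Tr}(\hat X^0+\hat Y^0)\le30\,\omega^2\beta^2\nu n^3\sqrt\tau.$$
Since $(dX+R_X,dY+R_Y)\in\mathcal F_0$, (5) and (10) give
$$\max\{\|\widehat{dX}\|,\|\widehat{dY}\|\}\le\beta(\mathrm{Tr}\,\Sigma+r)+r\le61\,\omega^2\beta^3\nu n^3\sqrt\tau.\qquad∎$$

**Theorem 3.5 (Polynomial Convergence Theorem).** *Assume Hypothesis 2.2. Algorithm 3.2 stops at a point satisfying (9), with $\theta^{k+1}\le\epsilon$,*

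*(i) within $2+\dfrac{16c_0^2\,n^2}{\gamma(1-\gamma)\eta^4}\log\dfrac1\epsilon$ iterations if $(X^0,Y^0)\in\mathcal F$;*

*(ii) within $2+\dfrac{122^2c_0^6\,\omega^4n^6}{\gamma(1-\gamma)\eta^{12}}\log\dfrac1\epsilon$ iterations under Hypothesis 3.1.*

*Proof:* Note that $\bar\delta\ge1$. Taking $\alpha=\gamma/(2\bar\delta)$ in the definition of $\check\gamma^k$ shows that
$$\gamma-\gamma^k\ge\gamma^2/(4\bar\delta)\qquad\text{for }k\ge1.$$
For these $k$, the value $\alpha=\gamma/(4\bar\delta)\le1/4$ satisfies the inequality which defines $\hat\alpha_p^k$. Therefore
$$\theta^{k+1}\le\big(1-\gamma/(4\bar\delta)\big)^k.$$
The algorithm stops within $2+(4\bar\delta/\gamma)\log(1/\epsilon)$ iterations, and Lemma 3.4 gives both bounds. ∎

In (ii), one may take $\omega=1$ and $X^0=Y^0=\xi I$, where $\xi>0$ bounds $\|X^*\|$ and $\|Y^*\|$.

**Corollary 3.6.** *Under Hypothesis 2.2, the solution set of (1) is convex. It is nonempty and compact if $\mathcal F$ meets $\mathcal S_{++}\times\mathcal S_{++}$.*

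*Proof:* By Lemma 2.5, any two solutions satisfy $X\bullet Y'=X'\bullet Y=0$. This gives convexity. If $(X^0,Y^0)$ is strictly feasible, the same lemma bounds $X\bullet Y^0+X^0\bullet Y$ over the feasible points with $X\bullet Y\le1$. These points thus form a compact set. By Theorem 3.5 (i), the infimum of $X\bullet Y$ over this set is zero. ∎

**Remark 3.7.** Hypothesis 2.2 need not be checked in advance. Let $\mathcal F$ be arbitrary, fix $\eta$, and start at a feasible point. The proof of Theorem 3.5 (i) needs only that the NT systems encountered are nonsingular and that the computed directions satisfy (5). So the algorithm either stops within the stated bound, or meets a violation of one of these two conditions.

In the latter case, the proof of Theorem 2.4 locates a singular HKM system. In the current scaled coordinates, it occurs at one of the points (6), with $\|E\|\le\eta/4$. Either $E=O$, or the range of $E$ lies in a plane containing an eigenvector of $\Sigma$ and an eigenvector of $\widehat{dX}$ or $\widehat{dY}$. For the LCP, Illés, Nagy and Terlaky [6] give an alternative of this kind in which one outcome is only that the handicap exceeds a prescribed value.

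## 4 Existence of Search Directions at All Interior Points

We now show that the problems for which Hypothesis 2.2 extends to the whole interior of the cone are exactly the monotone ones.

**Theorem 4.1.** *The following statements are equivalent.*

*(i) The SDLCP (1) is monotone.*

*(ii) Every Monteiro-Zhang unified direction exists at every $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$.*

*(iii) The two HKM directions exist at every $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$.*

The implication (i) ⇒ (ii) is known [16], and it also follows from Lemma 2.1. Clearly (ii) implies (iii). For the rest of the section we assume (iii).

It is convenient to change a sign. Put $\mathcal L_0=\{(U,-V):(U,V)\in\mathcal F_0\}$. We must show that $U\bullet V\le0$ on $\mathcal L_0$. By (4), no nonzero element of any $G\mathcal L_0$ satisfies
$$X^{-1}UY+YUX^{-1}=2V\qquad\text{for some }X,Y\succ O. \tag{11}$$
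The same holds with $U$ and $V$ interchanged.

Let $\mathfrak G$ be the closure of $\{G\mathcal L_0:G\text{ nonsingular}\}$ in the Grassmannian of subspaces of dimension $n(n+1)/2$. It is compact and invariant under congruences. Theorem 2.4, applied with $\eta=1/2$, gives an estimate which passes to limits. Thus $\max\{\|U\|,\|V\|\}\le\beta\|U-V\|_*$ on every member of $\mathfrak G$. Using the congruence by $W^{1/2}$, we obtain:
$$(U,V)\mapsto WUW-V\ \text{ maps }\mathcal L\text{ bijectively onto }\mathcal S,\ \text{ for all }\mathcal L\in\mathfrak G\text{ and }W\succ O. \tag{12}$$

Call a pair $(U,V)$ of symmetric $r\times r$ matrices *good* if it is congruent to a pair in which $U$ is diagonal and $U_{ii}V_{ii}>0$ for all $i$. For a nonsingular $U$, call a vector $x$ *isotropic* if $x^{\rm T}U^{-1}x=0$.

**Lemma 4.2.** *Let $U$ be nonsingular and $U\bullet V>0$. If $U$ is definite, or if $x^{\rm T}Vx$ takes both signs on the isotropic vectors, then $(U,V)$ is good.*

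*Proof:* We may assume $U=\mathrm{diag}(I_p,-I_q)$. Every symmetric matrix is orthogonally similar to one with constant diagonal. This settles the definite case.

In the indefinite case, let $\phi$ be the trace of the leading $p\times p$ block of $V$. The trace of the other diagonal block is $\phi-U\bullet V$. By the same fact, applied to each block, it suffices to make $0<\phi<U\bullet V$ by a congruence which fixes $U$.

A nonzero isotropic vector is a multiple of $x=f+g$, where $f$ and $g$ are unit vectors in the two blocks. Consider the change of basis which replaces $f,g$ by
$$f\cosh t+g\sinh t,\qquad f\sinh t+g\cosh t,$$
and fixes their orthogonal complement. It fixes $U$, and it changes $\phi$ by $\frac14e^{2t}x^{\rm T}Vx+O(1)$ as $t\to\infty$. Both signs of $x^{\rm T}Vx$ occur, so $\phi$ takes every real value. ∎

The next lemma shows that good pairs are excluded from all the limit subspaces, even when they occupy only a principal block.

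**Lemma 4.3.** *No member of $\mathfrak G$ contains $(U^*\oplus O,\,V^*\oplus O)$ with $(U^*,V^*)$ or $(V^*,U^*)$ good.*

*Proof:* By symmetry, let $(U^*,V^*)$ be good, of order $r$, and suppose that $\mathcal L\in\mathfrak G$ contains the pair. We may assume $U^*=\mathrm{diag}(d_i)$, with $d_iV^*_{ii}>0$ and $|d_i|=K^i$ for a large number $K$.

The equation $U^*C+CU^*=2V^*$ has the unique solution $C_{ij}=2V^*_{ij}/(d_i+d_j)$. Its diagonal is positive, and for $i\ne j$,
$$\frac{|C_{ij}|}{\sqrt{C_{ii}C_{jj}}}=\frac{|V^*_{ij}|}{\sqrt{|V^*_{ii}V^*_{jj}|}}\cdot\frac{2\sqrt{|d_id_j|}}{|d_i+d_j|}.$$
The first factor is invariant under diagonal congruences, and the second tends to zero as $K\to\infty$. Fix $K$ so that $C\succ O$. For $r\times r$ pairs $(U,V)$ near $(U^*,V^*)$, the equation $UC+CU=2V$ then has a positive definite solution $C(U,V)$, which is continuous in $(U,V)$.

Let $\mathcal B$ be a closed ball of positive definite matrices, of positive radius, centered at $\frac12(I+C(U^*,V^*))$. Choose $G_k$ with $G_k\mathcal L_0\to\mathcal L$. For $W\in\mathcal B$, (12) gives a unique $(U,V)\in G_k\mathcal L_0$ such that
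$$(W\oplus I)\,U\,(W\oplus I)-V=(WU^*W-V^*)\oplus O. \tag{13}$$
This pair is continuous in $W$. As $k\to\infty$, it tends to $(U^*\oplus O,V^*\oplus O)$ uniformly on $\mathcal B$, because (12) also holds for $\mathcal L$.

Use the subscripts $a$ and $b$ for the first $r$ and the last $n-r$ indices. For large $k$, the map
$$W\mapsto\tfrac12\big(I+C(U_{aa},V_{aa})\big)$$
sends $\mathcal B$ continuously into itself. By Brouwer's theorem, it has a fixed point $W$.

Put $Y=(2W-I)\oplus I$, which is positive definite. We claim that $UY+YU=2V$. The $aa$ block is the equation defining $C(U_{aa},V_{aa})$. The $ab$ and $bb$ blocks read $2WU_{ab}=2V_{ab}$ and $2U_{bb}=2V_{bb}$, and these follow from (13). So a nonzero element of $G_k\mathcal L_0$ satisfies (11) with $X=I$, a contradiction. ∎

*Proof of Theorem 4.1:* Suppose that $U\bullet V>0$ somewhere on $\mathcal L_0$. We use the method of minimal vectors of Kempf and Ness [7].

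The union of the members of $\mathfrak G$ is closed. In this union, choose a pair which minimizes $\|U\|_F^2+\|V\|_F^2$ subject to $U\bullet V=1$. Differentiating along the congruences $G=e^{tE}$, $E\in\mathcal S$, gives $U^2=V^2$. After an orthogonal congruence and a change of notation, the pair is $(U\oplus O,V\oplus O)$, where $U$ and $V$ are nonsingular of order $r$ and $U^2=V^2$. By Lemma 4.3, neither $(U,V)$ nor $(V,U)$ is good. By Lemma 4.2, both matrices are indefinite.

*(a) The matrices $U$ and $V$ commute.* Both preserve each eigenspace of $U^2$. On one such eigenspace, after division by a common positive factor, we can write
$$U=\begin{pmatrix}I&O\\O&-I\end{pmatrix},\qquad V=\begin{pmatrix}V_1&V_2\\V_2^{\rm T}&V_3\end{pmatrix},\qquad V^2=I.$$
Suppose $V_2\ne O$. Since $V_2V_2^{\rm T}=I-V_1^2$, there is a unit vector $f$ with $V_1f=af$ and $V_2^{\rm T}f\ne0$. Put $g=V_2^{\rm T}f/\|V_2^{\rm T}f\|$. From $V_1V_2+V_2V_3=O$ we get $V_3g=-ag$. On the isotropic vectors $(f,\pm g)$, the form $V$ takes the values $\pm2\|V_2^{\rm T}f\|$. By Lemma 4.2 the pair is good, a contradiction.

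We may therefore assume $U=\mathrm{diag}(u_i)$ and $V=\mathrm{diag}(v_i)$, with $|u_i|=|v_i|>0$. Put $\lambda_i=u_iv_i$. These numbers sum to $1$. They are not all positive, since the pair is not good. So they take both signs.

Call $(i,j)$ an *opposite pair* if $u_i>0>u_j$. For such a pair, the vector $x=\sqrt{u_i}\,e_i+\sqrt{-u_j}\,e_j$ is isotropic, and
$$x^{\rm T}Vx=\lambda_i-\lambda_j. \tag{14}$$

*(b) The pair can be perturbed within its block.* Take $\mathcal L\in\mathfrak G$ containing $(U\oplus O,V\oplus O)$. The congruence by $I_r\oplus tI_{n-r}$ fixes the two leading blocks of a pair and multiplies the other blocks by $t^{\pm1}$ and $t^{\pm2}$. Choose a basis of $\mathcal L$ in echelon form with respect to these powers. As $t\to\infty$, the images of $\mathcal L$ converge to the span $\mathcal L'$ of the leading components of the basis vectors.

Thus $\mathcal L'\in\mathfrak G$ contains our pair and is closed under projection onto the two leading blocks. By (12) with $W=I$, for each symmetric $r\times r$ matrix $B$ there is
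$$(U'\oplus O,\,V'\oplus O)\in\mathcal L'\qquad\text{with }U'-V'=B. \tag{15}$$

*(c) No opposite pair has $\lambda_i=\lambda_j$.* Suppose that $\lambda_i=\lambda_j=\lambda$ for an opposite pair, and let $s=\pm1$ be the sign of $\lambda$. Then $u_j=-u_i$ and $\lambda=su_i^2$. The isotropic vectors $x_\pm=e_i\pm e_j$ satisfy
$$U^{-1}x_\pm=x_\mp/u_i,\qquad(V-\lambda U^{-1})x_\pm=0.$$

Take $(U',V')$ from (15) with $B=x_+x_+^{\rm T}$, and put $(U_t,V_t)=(U+tU',V+tV')$. By the implicit function theorem, $x_\pm$ extend to smooth curves $x_\pm(t)$ of vectors isotropic for $U_t$. On these vectors, the forms $V_t$ and $V_t-\lambda U_t^{-1}$ agree. Hence
$$x_\pm(t)^{\rm T}V_t\,x_\pm(t)=t\,g_\pm+O(t^2),\qquad g_\pm=x_\pm^{\rm T}V'x_\pm+s\,x_\mp^{\rm T}U'x_\mp.$$
We compute
$$g_+-s\,g_-=-x_+^{\rm T}Bx_++s\,x_-^{\rm T}Bx_-=-4.$$
So one of $g_\pm$ is nonzero. By choosing the sign of a small $t$, we can give $V_t$ either sign at some isotropic vector.

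The numbers $\lambda_l$ are not all equal and $U$ is indefinite. Therefore some other opposite pair gives a nonzero value in (14). That value keeps its sign at a nearby isotropic vector when $t$ is small. By Lemma 4.2, $(U_t,V_t)$ is good for a suitable small $t$. This contradicts Lemma 4.3.

*(d) Conclusion.* By (c), (14) and Lemma 4.2, the differences $\lambda_i-\lambda_j$ over all opposite pairs are nonzero and have the same sign. Let $\lambda_p<0$ be the smallest and $\lambda_q>0$ the largest of the $\lambda_i$. It follows that $u_pu_q<0$.

The same argument with $U$ and $V$ interchanged gives $v_pv_q<0$. Then $\lambda_p\lambda_q=(u_pu_q)(v_pv_q)>0$, a contradiction. Hence $U\bullet V\le0$ on $\mathcal L_0$, which proves (i). ∎

## 5 Concluding Remarks

We have shown that, on a single semidefinite cone, the radius of the neighborhood in which the two HKM directions exist controls the iteration count of a long-step predictor-corrector algorithm. For the feasible-start bound, a radius independent of $n$ costs at most a factor of order $n$ over the monotone bound of [16]. The directions exist without any restriction on the neighborhood exactly in the monotone case.

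These results do not give a polynomial algorithm for the LCP with a $P$-matrix or a $P_0$-matrix. The proof of Lemma 2.3 uses all unit vectors of a plane. If only diagonal matrices are allowed, then only coordinate vectors are available, and the product $(v^{\rm T}C_1v)(v^{\rm T}C_2v)$ can vanish on all of them although $C_1$ and $C_2$ are nonzero. Accordingly, we claim nothing for problems in which the directions exist only at block-diagonal points.

Our bounds count iterations in exact arithmetic, and they are proved for the NT choice in the algorithm. The pair (8) is the predictor direction at a feasible point $(I,I)$, so the order $n^2$ in Lemma 3.4 (i) is attained at a single step. We do not know whether the same order is necessary in Theorem 3.5 (i). We also leave open whether a polynomial bound holds for every sequence of Monteiro-Zhang scalings when all these directions exist in a neighborhood wider than the one used by the algorithm.
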